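\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Approximation Rates and Qubit Counts for\\ Quantum Neural Networks with Affine Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum neural networks (QNNs) with an affine feature map serve as trial functions in physics-informed learning. Gupta and Behera proved that $n$ qubits approximate every function with an integrable Fourier transform at the rate $n^{-1/2}$ in $L^2(\mu)$. We prove a stronger bound for the same circuits and functions, and we determine how the best rate depends on smoothness and dimension. On the spectral Barron class of order $s$ over the unit ball of $\R^d$, the optimal dimension-free error has the exact order $n^{-(1+s)/2}$ for $0\le s\le1$ and $n^{-1}(\log n)^{1-s}$ for $s\ge1$. Under an exponential Fourier moment it has the exact order $n^{-3/2}$. Polynomial depth and bounded readout weights suffice for these rates. Once $n\ge4d$, the optimal error lies between $d^{-1-s}3^{-sn/d}$ and $d^{-1/2-s}3^{-sn/d}$, up to powers of $n/d$. Hence, for fixed $d$ and $s>0$, the number of qubits needed for accuracy $\varepsilon$ is $(d/s)\log_3(1/\varepsilon)+O(\log\log(1/\varepsilon))$. For $s=0$ no logarithmic bound holds, even for one fixed function of one variable.
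\end{abstract}

\section{Introduction}\label{sec:intro}
Variational quantum circuits turn a classical input into a quantum state and return expectation values of observables. When the input enters through rotation angles, these values are trigonometric sums whose number of frequencies can grow exponentially with the number of qubits~\cite{SSM,STJ}. Qubits are scarce, so it is natural to ask how much accuracy a register of a given size can deliver.

Classical approximation theory supplies the benchmark. Sampling the Fourier transform gives a sum of $n$ cosines with error $O(n^{-1/2})$ in any dimension~\cite{Jones,Barron}. With $s$ Fourier moments the rate improves to $n^{-1/2-s/d}$~\cite{SX}, a gain that disappears as the dimension grows. Estimates of this kind support the use of neural trial functions in physics-informed methods~\cite{RPK}.

Gonon and Jacquier~\cite{GJ} carried the sampling argument over to quantum circuits. Gupta and Behera~\cite[Theorem 1]{GB} obtained the rate $n^{-1/2}$ for the $n$-qubit network that underlies their solvers for integro-differential and fractional equations. Their proof assigns one cosine to each qubit and makes no use of entanglement. They also assert in a remark that logarithmically many qubits suffice.

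In this work we keep their architecture and use its entangling layers. Two constructions are involved:
\begin{enumerate}
\item \emph{Sketch and correct.} One register stores a coarse random description of the input, from which the circuit estimates all Fourier modes of the target at once. A second register samples the error of these estimates.
\item \emph{Redundant ternary encoding.} With more qubits than variables, small frequencies placed along a redundant set of directions generate all polynomials of high total degree.
\end{enumerate}
Together with lower bounds, they give the following results.
\begin{itemize}
\item Under the hypotheses of \cite{GB}, the contribution of a frequency $\xi$ to the error is reduced by a factor $\min\{1,(1+r|\xi|)/\sqrt n\}$ on any ball of radius $r$ (Theorem~\ref{thm:main}). On Barron's class this lowers the qubit count from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ in every dimension.
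\item We find the optimal dimension-free rate, up to constants, for every order of smoothness. It improves to $n^{-3/2}$ under an exponential moment and stops there (Theorems~\ref{thm:band} and~\ref{thm:exact}).
\item For $n\ge4d$ we identify the sharp exponential rate $3^{-sn/d}$, with constants independent of $d$ (Theorems~\ref{thm:ternary} and~\ref{thm:low}). The qubit count has a polynomial regime, a plateau of height about $d$, and a logarithmic regime (Corollary~\ref{cor:count}).
\item The logarithmic qubit count asserted in \cite{GB} fails without additional smoothness (Proposition~\ref{prop:slow}). Sums of $n$ cosines cannot improve the dimension-free exponent $1/2$ for any $s$ (Proposition~\ref{prop:cos}).
\end{itemize}
Section~\ref{sec:problem} states the approximation problems, and Section~\ref{sec:bg} describes earlier work and the circuit. Upper bounds are proved in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

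\medskip\noindent\textbf{Notation:} The Euclidean norm is $|\cdot|$, the closed unit ball of $\R^d$ is $B^d$, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu)$. For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\preceq$ is the semidefinite order. The letters $c,C$ denote positive absolute constants that may change from line to line, and subscripts show any dependence on parameters. Constants in $\asymp$ depend only on the smoothness parameter, never on $d$.

\section{Problem Statement}\label{sec:problem}
Let $\cQ_n$ be the set of outputs of the $n$-qubit network of Section~\ref{sec:qnn}. As in \cite{GB}, the number of layers is not prescribed.

\subsection{Model Problem I: Integrable Fourier Transform}
Let $\cA$ consist of the real functions $f(x)=\int e^{\ii\xi\cdot x}\,\widehat f(d\xi)$, where $\widehat f$ is a finite complex measure on $\R^d$. With the polar decomposition $\widehat f=e^{\ii\varphi}\nu$, we write throughout
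\begin{equation}\label{eq:rep}
f(x)=\int\cos\bigl(\xi\cdot x+\varphi(\xi)\bigr)\,d\nu(\xi),\qquad \Lambda=\nu(\R^d).
\end{equation}
Restricting $\nu$ to a radial set gives another function in $\cA$. The class $\cA$ contains the class $\mathcal S$ of \cite{GB}, which consists of the continuous integrable functions with integrable Fourier transform. For $f\in\mathcal S$ and any probability measure $\mu$, the proof of \cite[Theorem 1]{GB} gives
\begin{equation}\label{eq:GB}
\inf_{u\in\cQ_n}\|f-u\|_\mu\le\Lambda/\sqrt n .
\end{equation}
The first problem is to improve \eqref{eq:GB} under the same hypotheses.

\subsection{Model Problem II: Optimal Rates on Smoothness Classes}
For a weight $w$, set
\[
\|f\|_w=\int w(|\xi|)\,d\nu(\xi),\qquad
\cE_w(n,d)=\sup_{\mu}\ \sup_{\|f\|_w\le1}\ \inf_{u\in\cQ_n}\|f-u\|_\mu ,
\]
where $\mu$ ranges over the probability measures on $B^d$. For the spectral Barron weight $w(t)=(1+t)^s$, $s\ge0$, we write $\|f\|_s$ and $\cE_s$. For $w(t)=e^{\beta t}$, $\beta>0$, we write $\cE^{\exp}_\beta$. The second problem is to find the order of these quantities.

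Adding dummy variables shows that $\cE_w(n,d)$ is nondecreasing in $d$. Its value does not change if $f$ is required to lie in $\mathcal S$. Indeed, $f_\delta(x)=f(x)e^{-\delta^2|x|^2/2}$ belongs to $\mathcal S$ and tends to $f$ uniformly on $B^d$ as $\delta\to0$. Both weights are nondecreasing and submultiplicative, so $\|f_\delta\|_w\le\|f\|_w\,\E w(\delta|\zeta|)\to\|f\|_w$, where $\zeta$ is a standard Gaussian vector.

\subsection{Model Problem III: Qubit Count}
The third problem is to estimate
\[
N_s(\varepsilon,d)=\min\{n\ge1:\cE_s(n,d)\le\varepsilon\}
\]
jointly in $\varepsilon$ and $d$. The bound \eqref{eq:GB} gives $N_s(\varepsilon,d)\le\lceil\varepsilon^{-2}\rceil$.

\section{Background and Related Works}\label{sec:bg}
\subsection{Classical Fourier Approximation}
Maurey's sampling argument, and its greedy counterpart, underlie the results of Jones~\cite{Jones} and Barron~\cite{Barron}. Siegel and Xu~\cite{SX} proved the rate $n^{-1/2-s/d}$ for cosine networks, with constants depending on $d$. Ma and Yang~\cite{MY} recently obtained the same exponent for deep ReLU networks in terms of the number of nonzero weights.

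Our proofs use several classical devices. Sampling the difference between a function and a cheaper surrogate is the two-level Monte Carlo method~\cite{Heinrich}. Our first surrogate combines random Fourier features~\cite{RR} with the linear estimator for one-bit measurements~\cite{PVY}. The second uses Richardson extrapolation, in the form of the jackknife, to cancel a bias. Counting sign patterns in order to prove approximation lower bounds goes back to Warren~\cite{Warren} and was applied to ridge functions by Maiorov~\cite{Maiorov}.

\subsection{Quantum Neural Network (QNN)}
Schuld, Sweke and Meyer~\cite{SSM} described quantum models as Fourier sums. Shin, Teo and Jeong~\cite{STJ} showed that ternary scaling of $n$ rotations produces $3^n$ consecutive frequencies. Gil Vidal and Theis~\cite{GT} gave logarithmic lower bounds on the number of encodings needed for exact representation. Dimension-dependent rates for re-uploading circuits on H\"older classes appear in~\cite{Yu}.

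The closest results to ours are \eqref{eq:GB} and the theorem of Gonon and Jacquier~\cite{GJ}, extended to noisy circuits in~\cite{GJM}. The circuit of \cite{GJ} loads $n$ affine forms into $\lceil\log_2(4n)\rceil$ qubits through controlled rotations. It outputs a sum of $n$ cosines with error $O(n^{-1/2})$. In the architecture below each qubit receives one affine form, so the two models are comparable through the number $n$ of encoded forms.

\subsubsection{Construction of QNN}\label{sec:qnn}
Following \cite{GB}, let $z=Wx+b$ with $W\in\R^{n\times d}$ and $b\in\R^n$, and prepare
\[
|\psi(x)\rangle=\bigotimes_{j=1}^nR_y(z_j)|0\rangle,\qquad R_y(t)=e^{-\ii tY/2}.
\]
A layer applies an arbitrary one-qubit rotation to each qubit and then the fixed gate
\[
E=\mathrm{CNOT}_{1,2}\,\mathrm{CNOT}_{2,3}\cdots\mathrm{CNOT}_{n-1,n}\,\mathrm{CNOT}_{n,1},
\]
with $E=I$ for $n=1$. If $U$ is a product of $L$ layers, the output is
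\begin{equation}\label{eq:out}
u(x)=c_0+\sum_{j=1}^nc_j\langle\psi(x)|U^\dagger Z_jU|\psi(x)\rangle .
\end{equation}

\section{Approximation Capabilities of the QNN}\label{sec:upper}
We first show that the fixed layers can run any circuit with polynomial overhead. We then build the features needed for sampling and prove three approximation theorems.

Iwakiri and Kanno~\cite{IK} proved a universality result for a related ansatz, using four ancillas. For the ring $E$ we use Babai's observation~\cite{Babai} that inverses of generators can be dispensed with at polynomial cost.

\begin{proposition}\label{prop:ring}
Every circuit of $G$ one- and two-qubit gates on $n$ qubits equals, up to a phase, a product of at most $Cn^{10}(G+1)$ layers.
\end{proposition}
\begin{proof}
Assume $n\ge2$. The action of $E$ on basis states gives $E^\dagger Z_1E=Z_nZ_1$ and $E^\dagger Z_jE=Z_{j-1}Z_j$ for $3\le j\le n$. For these $j$, the gate $E^\dagger e^{\ii\pi Z_j/4}E$ is a controlled-$Z$ gate up to one-qubit Clifford gates. The pairs involved form the path $2,3,\dots,n,1$. (If the chain in $E$ is multiplied in the opposite order, use $EZ_jE^\dagger=Z_{j-1}Z_j$ for $2\le j\le n$ instead.) Let $\mathcal T$ consist of $E$ and the Hadamard and phase gates on each qubit. By swapping along the path, any CNOT is a word of length $O(n)$ in $\mathcal T\cup\mathcal T^{-1}$.

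The Clifford group $\mathcal G$ modulo phases has order $2^{O(n^2)}$, and each element is a product of $O(n^2)$ Hadamard, phase and CNOT gates~\cite{AG}. So $\mathcal G$ has diameter $D=O(n^3)$ with respect to $\mathcal T\cup\mathcal T^{-1}$. Let $\mathcal G$ act on $\ell^2(\mathcal G)$ by translation, and put
\[
\Pi=\frac1{|\mathcal T|}\sum_{g\in\mathcal T}\frac{I+g}2 .
\]
If $v$ is a unit vector with mean zero, the average of $\|gv-v\|^2$ over $\mathcal G$ is $2$. By the triangle inequality, some $g\in\mathcal T$ has $\|gv-v\|\ge\sqrt2/D$. For this $g$ the parallelogram law gives $\|(v+gv)/2\|\le1-1/(4D^2)$. Thus $\Pi$ preserves the mean-zero subspace and has norm at most $1-1/(4D^2|\mathcal T|)$ on it.

After $m=O(D^2|\mathcal T|\log|\mathcal G|)=O(n^9)$ steps, $\Pi^m\delta_I$ is at distance less than $1/|\mathcal G|$ from the uniform distribution, so all its entries are positive. In particular, $E^{-1}$ is a word of length $O(n^9)$ in $\mathcal T$ alone.

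A two-qubit gate is a bounded product of CNOT and one-qubit gates~\cite{Barenco}. Hence, for the given circuit $U$, the unitary $E^{-1}U$ is a word of length $O(n^{10}(G+1))$ in $E$ and one-qubit gates. Multiplying by $E$ on the left and merging consecutive one-qubit gates writes $U$ in layers.
\end{proof}

We say that a function has \emph{cost} $(q,G,B)$ if it has the form \eqref{eq:out} on at most $q$ qubits, with $c_0=0$, with $\sum_j|c_j|\le B$, and with $U$ any circuit of at most $G$ one- and two-qubit gates. Costs add when functions are added, by using disjoint registers. The function $w\cos(a\cdot x+b)$ has cost $(1,0,|w|)$. By Proposition~\ref{prop:ring}, a function of cost $(n,G,B)$ belongs to $\cQ_n$. For the same reason, $\cQ_n\subset\cQ_{n+1}$ and $\cQ_n+\cQ_m\subset\cQ_{n+m}$.

An approximant of $f$ is called \emph{efficient} if it has cost $(n,Cn^C,C\Lambda)$. It then lies in $\cQ_n$, has polynomially many layers, and has readout weights of total size $O(\Lambda)$.

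\begin{corollary}\label{cor:span}
For $W\in\R^{n\times d}$, let $V_W=\operatorname{span}\{e^{\ii\kappa^TWx}:\kappa\in\{-1,0,1\}^n\}$. Every output with feature matrix $W$ lies in $V_W$. Conversely, every real function in $V_W$ belongs to $\cQ_{n+1}$.
\end{corollary}
\begin{proof}
In the state $R_y(z)|0\rangle$, the matrices $I,Z,X,Y$ have expectations $1,\cos z,\sin z,0$. Expansion in Pauli strings shows that the real functions in $V_W$ are exactly the functions $\langle\psi(x)|O|\psi(x)\rangle$ with $O$ Hermitian. This proves the first claim; compare \cite[Proposition 1]{GB}. For the converse, rescale so that $\|O\|\le1$ and add a first qubit in the state $|0\rangle$. The Halmos dilation $Z\otimes O+X\otimes\sqrt{I-O^2}$ has the same expectation as $O$. It is Hermitian, traceless and squares to the identity, so it equals $U^\dagger Z_1U$ for some unitary $U$. Every unitary is a finite circuit~\cite{Barenco}, and Proposition~\ref{prop:ring} applies.
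\end{proof}

A \emph{sketch} of size $K$ consists of affine functions $z_1,\dots,z_K$ and a set $J\subset\{1,\dots,K\}$. Given $x$, let $y_1,\dots,y_K$ be independent signs with $\E_xy_j=\cos z_j(x)$. This is the law of the $Z$-measurements of the encoded qubits. Put $\sigma(y)=\#\{j\in J:y_j=-1\}$. A \emph{feature} of the sketch, with amplitude $\rho>0$, is a function
\begin{equation}\label{eq:feature}
h(x)=\rho\,\E_x\cos\Bigl(\phi+\sum_{j=1}^K\tau_j(\sigma(y))\,y_j\Bigr),
\end{equation}
where $\phi\in\R$ and the real functions $\tau_j$ are arbitrary. Many features can share the same encoded qubits.

\begin{lemma}\label{lem:share}
If $h_1,\dots,h_N$ are features of one sketch of size $K$, with amplitudes $\rho_l$, then $\sum_lw_lh_l$ has cost
$\bigl(K+C\log(2KN),\ (2KN)^C,\ \sum_l|w_l|\rho_l\bigr)$.
\end{lemma}
\begin{proof}
Absorb the signs of the $w_l$ into the phases $\phi_l$, and assume $B=\sum_lw_l\rho_l>0$. Add an index register, a counter and a target qubit, all with zero encoding angles. Prepare the index in the state $\sum_l\sqrt{w_l\rho_l/B}\,|l\rangle$. Write $\sigma(y)$ into the counter by $|J|$ controlled increments. Apply $R_y(\phi_l)$ to the target, controlled on the index. Then, for each $j$, apply $R_y(\tau_{l,j}(\sigma)y_j)$ to the target, controlled on the index, the counter and qubit $j$.

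The branches labelled by $(l,y)$ are orthogonal, and in each branch the rotation angles add. So the $Z$-expectation of the target is $B^{-1}\sum_lw_lh_l(x)$. We have used at most $2K+2$ unitaries, each acting on at most $\log_2(KN)+C$ qubits. Any unitary on $p$ qubits is a product of $2^{O(p)}$ one- and two-qubit gates~\cite{Barenco}, which gives the gate count.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $\nu$ be a finite positive measure and $\mu$ a probability measure. All families below are assumed measurable in $\xi$.
\begin{enumerate}
\item[(a)] Suppose $\Delta=\int\|v_\xi\|_\mu\,d\nu<\infty$, and let $a\ge0$ be $\nu$-integrable. For every $m\ge1$ there are points $\xi_l$ and weights $w_l\ge0$ with
\[
\Bigl\|\int v_\xi\,d\nu-\sum_{l=1}^mw_lv_{\xi_l}\Bigr\|_\mu\le\frac{2\Delta}{\sqrt m},\qquad \sum_{l=1}^mw_la(\xi_l)\le2\int a\,d\nu .
\]
\item[(b)] Let $k\ge2$. Let each $g_\xi$ be the cosine of an affine function, and let the $h_\xi$ be features of one sketch of size $K\le4k$, with amplitudes $\rho(\xi)$. Put
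\[
\Delta=\int\|g_\xi-h_\xi\|_\mu\,d\nu,\qquad A=\int(1+\rho)\,d\nu,
\]
and assume $A<\infty$. Then some $u$ of cost $(K+k+C\log k,\ k^C,\ 4A)$ satisfies
\[
\Bigl\|\int g_\xi\,d\nu-u\Bigr\|_\mu\le2\Delta k^{-1/2}+2Ak^{-3/2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is Maurey's argument. If $\Delta=0$, take zero weights. Otherwise draw the $\xi_l$ independently from $\|v_\xi\|_\mu\,d\nu/\Delta$ and put $w_l=\Delta/(m\|v_{\xi_l}\|_\mu)$. The expected squared error is at most $\Delta^2/m$, and $\E\sum_lw_la(\xi_l)\le\int a\,d\nu$. By Markov's inequality, the two conclusions fail with probabilities at most $1/4$ and $1/2$.

For (b), apply (a) with $a=1+\rho$ twice: to $g_\xi-h_\xi$ with $m=k$, and to $h_\xi$ with $m=k^3$. In the second application use $\|h_\xi\|_\mu\le\rho(\xi)$. The sum of the two approximants has the stated error. It consists of $k$ cosines and $k+k^3$ features, so Lemma~\ref{lem:share} gives the cost.
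\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\cA$, and let $\mu$ be any probability measure on $\R^d$. Fix $x_0\in\R^d$ and $r>0$, and put $\eta=\mu\{x:|x-x_0|>r\}$. For every $n\ge1$ there is an efficient $u\in\cQ_n$ with
\begin{equation}\label{eq:main}
\|f-u\|_\mu\le\frac C{\sqrt n}\int\Bigl(\min\Bigl\{1,\frac{1+r|\xi|}{\sqrt n}\Bigr\}+\sqrt\eta\Bigr)\,d\nu(\xi).
\end{equation}
\end{theorem}
\begin{proof}
After an affine change of variables, $x_0=0$ and $r=1$. The right side of \eqref{eq:main} is at least $C\Lambda/n$, so $u=0$ works for bounded $n$. Assume that $n$ is large and put $k=\lfloor n/4\rfloor$.

Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_k\in\R^d$. Use the sketch of size $2k$ with
\[
\E_xy_j=\sin(\zeta_j\cdot x),\qquad \E_xy_{k+j}=\cos(\zeta_j\cdot x)\qquad(1\le j\le k)
\]
and $J=\{k+1,\dots,2k\}$. Define
\[
V=\frac1k\sum_{j=1}^ky_j\zeta_j,\qquad S=\frac1k\sum_{j=1}^ky_{k+j},\qquad S_*=\max\{S,\tfrac12\},\qquad \widetilde x=\frac V{S_*}.
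\]
Let $g_\xi(x)=\cos(\xi\cdot x+\varphi(\xi))$ and $h_\xi(x)=\E_xg_\xi(\widetilde x)$. Since $S=1-2\sigma(y)/k$, each $h_\xi$ is a feature of amplitude $1$.

Fix $x\in B^d$ and put $\lambda=e^{-|x|^2/2}>1/2$. Averaging over both $\zeta$ and $y$ gives $\E V=\lambda x$ and $\E S=\lambda$. The triples $(\zeta_j,y_j,y_{k+j})$ are independent, so $\operatorname{Var}(\xi\cdot V)\le|\xi|^2/k$ and $\operatorname{Var}S\le1/k$. Moreover $|S_*-\lambda|\le|S-\lambda|$ and
\[
\xi\cdot(\widetilde x-x)=S_*^{-1}\bigl[\xi\cdot(V-\lambda x)+(\lambda-S_*)\,\xi\cdot x\bigr].
\]
Therefore $\E|\xi\cdot(\widetilde x-x)|^2\le16|\xi|^2/k$. The cosine is $1$-Lipschitz, and $|g_\xi-h_\xi|\le2$ everywhere. Jensen's inequality and Fubini's theorem now yield
\[
\E_\zeta\|g_\xi-h_\xi\|_\mu\le\min\{2,4|\xi|/\sqrt k\}+2\sqrt\eta .
\]
Integrate against $\nu$, and fix vectors $\zeta_j$ for which $\Delta$ does not exceed its expectation. Lemma~\ref{lem:sample}(b), with $A=2\Lambda$, gives \eqref{eq:main} with $3k+C\log k\le n$ qubits.
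\end{proof}

\begin{corollary}\label{cor:barron}
For every $f\in\cA$ and every probability measure $\mu$, efficient networks achieve the error $o(n^{-1/2})$. If $\mu$ is supported on $B^d$ and $0\le s\le1$, they achieve the error $C\|f\|_s\,n^{-(1+s)/2}$.
\end{corollary}
\begin{proof}
For the first claim, take $r=n^{1/4}$ in \eqref{eq:main} and use dominated convergence. For the second, take $x_0=0$ and $r=1$, and use $\min\{1,t\}\le t^s$.
\end{proof}

Theorem~\ref{thm:main} never gives an error below $\Lambda/n$. To go further, we treat exactly the directions in which $f$ varies most, and we cancel the second-order bias of the sketch in the other directions.

\begin{theorem}\label{thm:band}
Let $\mu$ be a probability measure on $B^d$. Suppose that $\nu$ is supported on $\{|\xi|\le R\}$ with $R\ge1$. For every $n\ge1$ there is an efficient $u\in\cQ_n$ with
\[
\|f-u\|_\mu\le C\Lambda Re^R\,n^{-3/2}.
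\]
\end{theorem}
\begin{proof}
Again we may assume that $n$ is large. Put $k=\lfloor n/20\rfloor\ge8$. By adding dummy variables, which are set to zero at the end, we may assume $d\ge2k$.

\emph{Step 1: choice of directions.} We find an orthogonal projection $P$ of rank $2k$ such that $Q=I-P$ satisfies
\begin{equation}\label{eq:dir}
|Q\nabla f(x)|\le\frac{\Lambda Re^R}k,\qquad \|Q\nabla^2f(x)Q\|_F\le\frac{\Lambda R^2}{\sqrt k}\qquad(x\in B^d).
\end{equation}
In the Hilbert space $\mathcal H=\bigoplus_{j\ge0}(\R^d)^{\otimes j}$, define
\[
\Phi(x)=\Bigl(\sqrt{R^j/j!}\;x^{\otimes j}\Bigr)_{j\ge0},\qquad
\Psi(\xi)=\Bigl(\frac{\cos^{(j+1)}(\varphi(\xi))}{\sqrt{R^jj!}}\;\xi^{\otimes j}\Bigr)_{j\ge0},
\]
where $\cos^{(j)}$ is the $j$th derivative of the cosine. Both vectors have norm at most $e^{R/2}$ when $|x|\le1$ and $|\xi|\le R$. Taylor's series gives $\langle\Phi(x),\Psi(\xi)\rangle=-\sin(\xi\cdot x+\varphi(\xi))$.

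The operator $\mathcal Jv=\int(\xi\cdot v)\Psi(\xi)\,d\nu$ is an integral of rank-one operators, so its singular values have sum at most $\Lambda Re^{R/2}$. Also $\nabla f(x)=\mathcal J^*\Phi(x)$. If the range of $P$ contains the first $k$ right singular vectors of $\mathcal J$, then $\|\mathcal JQ\|\le\Lambda Re^{R/2}/k$. This gives the first bound in \eqref{eq:dir}.

Let the range of $P$ also contain the first $k$ eigenvectors of $\Gamma=\int\xi\xi^T\,d\nu$. Since $\tr\Gamma\le\Lambda R^2$, we get $\|Q\Gamma Q\|_F^2\le\|Q\Gamma Q\|\tr\Gamma\le\Lambda^2R^4/k$. For symmetric matrices, $-\Gamma'\preceq H'\preceq\Gamma'$ implies
\[
\|\Gamma'\|_F^2-\|H'\|_F^2=\tr\bigl((\Gamma'-H')(\Gamma'+H')\bigr)\ge0 .
\]
As $-\Gamma\preceq\nabla^2f(x)\preceq\Gamma$, the second bound in \eqref{eq:dir} follows.

\emph{Step 2: reduction to $O(k)$ linear forms.} Draw independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{2k}$, and set
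\[
T_1=P+\frac1k\sum_{j\le k}Q\zeta_j\zeta_j^TQ,\qquad
T_2=P+\frac1k\sum_{j>k}Q\zeta_j\zeta_j^TQ,\qquad T_3=\frac{T_1+T_2}2,
\]
\[
F(x)=2f(T_3x)-\tfrac12f(T_1x)-\tfrac12f(T_2x).
\]
Fix $x\in B^d$ and let $e_a=T_ax-x$. The vectors $e_1,e_2$ are independent and centered, with common covariance
\[
k^{-1}\bigl(|Qx|^2Q+Qxx^TQ\bigr)\preceq(2/k)Q,
\]
and $e_3=(e_1+e_2)/2$. Expand $f$ to second order at $x$. The terms quadratic in $e_1$ alone or in $e_2$ alone cancel, leaving
\[
F(x)-f(x)=\tfrac12\nabla f(x)\cdot(e_1+e_2)+\tfrac12e_1^T\nabla^2f(x)e_2+\mathcal R,\qquad
|\mathcal R|\le\sum_{a=1}^3\int|\xi\cdot e_a|^3\,d\nu .
\]
The first two terms have mean squares at most $|Q\nabla f(x)|^2/k$ and $\|Q\nabla^2f(x)Q\|_F^2/k^2$. Each $\xi\cdot e_a$ is an average of at least $k$ independent centered variables with sixth moments at most $CR^6$. Hence $\E|\xi\cdot e_a|^6\le CR^6/k^3$. By \eqref{eq:dir}, Minkowski's inequality and $R^2\le2e^R$,
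\begin{equation}\label{eq:red}
\E\|F-f\|_\mu\le C\Lambda Re^Rk^{-3/2}.
\end{equation}

\emph{Step 3: realization.} Choose, independently, a uniformly random orthonormal basis of the range of $P$. Fix $T\in\{T_1,T_2,T_3\}$. Then $T=\sum_{j=1}^K\alpha_j\alpha_j^T$ with $K\le4k$, where the $\alpha_j$ are these basis vectors together with the relevant vectors $Q\zeta_l/\sqrt k$ or $Q\zeta_l/\sqrt{2k}$. The standard moment bounds for spherical and Gaussian vectors give
\begin{equation}\label{eq:mom}
\bigl(\E|\alpha_j\cdot v|^{16}\bigr)^{1/16}\le C|v|/\sqrt k\qquad(v\in\R^d).
\end{equation}
Put $p_j=R\,\alpha_j\cdot x$ and $t_j=\alpha_j\cdot\xi/R$, so that $\sum_jt_jp_j=\xi\cdot Tx$. Use the sketch with $\E_xy_j=\sin p_j$ and $J=\emptyset$, and define
\[
g_\xi(x)=\cos(\xi\cdot Tx+\varphi(\xi)),\qquad
h_\xi(x)=\operatorname{Re}\Bigl(e^{\ii\varphi(\xi)}\prod_j(1+\ii t_j\sin p_j)\Bigr).
\]
The product equals $\E_x\prod_j(1+\ii t_jy_j)$, and $1+\ii ty=\sqrt{1+t^2}\,e^{\ii y\arctan t}$ for $y=\pm1$. So $h_\xi$ is a feature of amplitude $\rho(\xi)=\prod_j\sqrt{1+t_j^2}$. We have
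\[
\sum_jt_j^2\le1+\frac1{kR^2}\sum_{l\le2k}(\zeta_l\cdot Q\xi)^2,
\]
and therefore $\E\rho(\xi)^4\le\E e^{2\sum_jt_j^2}\le e^2(1-4/k)^{-k}\le C$.

Replacing the factors $1+\ii t_j\sin p_j$ by $e^{\ii t_jp_j}$ one at a time gives
\[
|g_\xi(x)-h_\xi(x)|\le\rho(\xi)\sum_j\bigl(\tfrac16|t_j||p_j|^3+\tfrac12t_j^2p_j^2\bigr).
\]
For $x\in B^d$, H\"older's inequality and \eqref{eq:mom} bound the $L^4$ norm of the last sum, over the random choices, by $CR^3/k$. Hence the quantities in Lemma~\ref{lem:sample}(b) satisfy $\E\Delta\le C\Lambda R^3/k$ and $\E A\le C\Lambda$.

Consider the seven random variables consisting of $\|F-f\|_\mu$ and the three pairs $(\Delta,A)$. By Markov's inequality, there is an outcome for which each is at most eight times its mean. For this outcome, Lemma~\ref{lem:sample}(b) approximates each $f(T_ax)$ within $C\Lambda R^3k^{-3/2}$. Combining the three approximants as in the definition of $F$ uses at most $15k+C\log k\le n$ qubits. The bound \eqref{eq:red} completes the proof.
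\end{proof}

We now turn to registers larger than the dimension. We use the ternary encoding of \cite{STJ}, allowing more than $d$ directions. The spanning property of products of linear forms that appears in the proof is familiar from box spline theory~\cite{DR}.

\begin{theorem}\label{thm:ternary}
Let $s>0$ and $\gamma=n/d\ge4$. Then
\[
\cE_s(n,d)\le C_s\,\gamma^s\,d^{-1/2-s}\,3^{-s\gamma}.
\]
\end{theorem}
\begin{proof}
Put $t=\lfloor d/\gamma\rfloor$, $m=\lfloor\gamma\rfloor-3$, $\ell=(3^m-1)/2$ and $D=(t+1)\ell$. Then
\[
(d+t)m+1+d\le n,\qquad D\ge d\,3^{\gamma-5}/\gamma\ge cd .
\]
Choose $v_1,\dots,v_{d+t}\in\R^d$ such that any $d$ of them form a basis. Call the product $\prod_j(v_j\cdot x)^{k_j}$ admissible if $0\le k_j\le\ell$ for all $j$.

The span of the admissible products contains every polynomial of degree at most $D$. Indeed, an admissible product of degree less than $D$ has at most $t$ indices with $k_j=\ell$. The other vectors $v_j$ span $\R^d$. Multiplying the product by any linear form therefore gives a combination of admissible products, and the claim follows by induction on the degree.

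Let $W$ have the rows $\delta3^iv_j^T$, for $0\le i<m$ and $1\le j\le d+t$. Every integer in $[-\ell,\ell]$ is a sum $\sum_{i<m}\kappa_i3^i$ with $\kappa_i\in\{-1,0,1\}$. So $V_W$ contains $\prod_j(\delta^{-1}\sin(\delta v_j\cdot x))^{k_j}$ whenever all $k_j\le\ell$. Let $\delta\to0$ and apply Corollary~\ref{cor:span}. It follows that every real polynomial of degree at most $D$ is a uniform limit on $B^d$ of functions in $\cQ_{(d+t)m+1}$.

Let $\|f\|_s\le1$, and split $\nu$ at $|\xi|=D/(2e)$. On $B^d$, the low-frequency part differs from its Taylor polynomial of degree $D$ by at most $(D/(2e))^{D+1}/(D+1)!\le2^{-D}$. The high-frequency part has mass at most $(D/(2e))^{-s}$. By Lemma~\ref{lem:sample}(a), $d$ further qubits approximate it within $C_sd^{-1/2}D^{-s}$. Since $D\ge cd$, we also have $2^{-D}\le C_sd^{-1/2}D^{-s}$. The lower bound on $D$ gives the theorem.
\end{proof}

\begin{remark}
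Theorems~\ref{thm:main} and~\ref{thm:band} save qubits, and encoding gates per run, at the price of polynomial depth. Their circuits can be sampled classically, so no computational speedup is claimed. Theorem~\ref{thm:ternary} uses the full freedom of the model: its depth may be $2^{O(n)}$, and it gives no bound on the readout weights.
\end{remark}

\section{Optimality of the Approximation Rates}\label{sec:lower}
The lower bounds in this section allow arbitrary frequencies, depth and readout weights. We use the following form of Warren's theorem \cite{Warren}, given in~\cite{GoJ}: $N$ real polynomials of degree at most $D$ in $p\le N$ variables take at most $(8eDN/p)^p$ sign vectors in $\{-1,0,1\}^N$.

\begin{proposition}\label{prop:count}
Let $n\ge d$, and let $\mu$ be uniform on $[0,d^{-1/2}]^d\subset B^d$. There is a trigonometric polynomial $f$ with $\Lambda=1$ and frequencies of norm at most $Cd(n^23^n)^{1/d}$ such that $\|f-u\|_\mu\ge c/n$ for all $u\in\cQ_n$.
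\end{proposition}
\begin{proof}
We work on $[0,1]^d$. Rescaling at the end multiplies all frequencies by $\sqrt d$. Put
\[
t=\lceil n/d\rceil,\qquad M=18nd(t+1),\qquad K=\bigl\lceil(256M3^n)^{(t+1)/(td)}\bigr\rceil+1,\qquad N=K^d .
\]
Then $M\le54n^2$. Since $td\ge n$, we have $3\le K\le C(n^23^n)^{1/d}$. Also
\begin{equation}\label{eq:N}
256M3^n/N<N^{-1/(t+1)} .
\end{equation}
Give the grid $K^{-1}\{0,\dots,K-1\}^d$ the uniform probability measure. The characters $\chi_k(x)=e^{2\pi\ii k\cdot x}$, with $k\in\{0,\dots,K-1\}^d$, form an orthonormal basis. Let $P_W$ be the orthogonal projection onto the restriction of $V_W$ to the grid, and set
\[
S_W=\{k:\|P_W\chi_k\|^2>1/(16M)\}.
\]
As $\sum_k\|P_W\chi_k\|^2\le3^n$, we have $|S_W|\le16M3^n$.

We next count the possible sets $S_W$. Let $A$ be the $N\times3^n$ matrix with entries $e^{\ii\kappa^TWx}$. These entries are polynomials of degree at most $ndK$ in the $2nd$ numbers $\cos(W_{jl}/K)$ and $\sin(W_{jl}/K)$. The matrices $A(A^*A+\eta I)^{-1}A^*$ increase to $P_W$ as $\eta\downarrow0$. Thus, for each $W$ and all small $\eta>0$, the set $S_W$ consists of those $k$ for which
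\[
\frac{16M}N\,\chi_k^*A\operatorname{adj}(A^*A+\eta I)A^*\chi_k-\det(A^*A+\eta I)>0 .
\]
These are $N$ real polynomials of degree at most $2ndK3^n$ in $p=2nd+1$ variables, one of which is $\eta$. By Warren's theorem, the number of sets $S_W$ is at most $(8e3^nKN)^p\le N^{3p}\le N^{9nd}$.

At least $N/4$ indices $k$ have their first coordinate in $(0,K/2)$. Choose $M$ distinct such indices $k^1,\dots,k^M$ uniformly at random. By \eqref{eq:N}, a fixed set $S_W$ contains at least half of them with probability at most
\[
2^M(4|S_W|/N)^{M/2}\le(256M3^n/N)^{M/2}<N^{-9nd}.
\]
So we can choose the indices in such a way that every $S_W$ misses at least half of them. Define $f(x)=M^{-1}\sum_j\cos(2\pi k^j\cdot x)$.

Fix $u\in\cQ_n$ with feature matrix $W$, and fix a shift $h\in[0,1/K)^d$. On the grid, $u_h=u(h+\cdot)$ lies in the range of $P_W$. Also
\[
f_h=f(h+\cdot)=\frac1{2M}\sum_j\bigl(\theta_j\chi_{k^j}+\overline{\theta_j\chi_{k^j}}\bigr),\qquad|\theta_j|=1 .
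\]
The $2M$ characters here are distinct, so $\|f_h\|=(2M)^{-1/2}$. Let $\psi$ be the sum of $\theta_j\chi_{k^j}$ over $M/2$ indices with $k^j\notin S_W$. Then $\|\psi\|=\sqrt{M/2}$, $\|P_W\psi\|\le\sqrt M/8$ and $\langle f_h,\psi\rangle=1/4$. Consequently
\[
\sqrt{M/2}\,\|f_h-u_h\|\ge|\langle f_h,\psi-P_W\psi\rangle|\ge\frac14-\frac1{8\sqrt2}\ge\frac18 .
\]
Squaring and averaging over $h$ gives an error of at least $1/(8\sqrt M)\ge c/n$ on the cube. After rescaling, the frequencies have norm at most $2\pi dK$.
\end{proof}

When $d$ is large, the obstruction is instead that the output depends on only $n$ linear forms.

\begin{proposition}\label{prop:gauss}
Let $M=2^q\ge2n$ and $0<t\le1$. There are a probability measure $\mu$ on $B^{q+M}$ and functions $f_1,f_2\in\cA$, each with $\Lambda\le1$, with the following properties. Their frequencies have norm at most $2\pi q+2t\sqrt M$ and $2t\sqrt M$, respectively. Every Borel function $u$ of $n$ linear forms satisfies
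\[
\|f_1-u\|_\mu^2\ge\frac{t^2}{2eM}-4e^{-M/4},\qquad
\|f_2-u\|_\mu^2\ge\frac{t^4}{4eM}-4e^{-M/4}.
\]
\end{proposition}
\begin{proof}
Let $b$ be uniform on $\{0,1\}^q$. Let $z$ be an independent standard Gaussian vector in $\R^M$, with coordinates indexed by $j\in\{0,1\}^q$. Put $x=(b/(2\sqrt q),z/(2\sqrt M))$, and let $\mu$ be the law of $x$ conditioned on $|z|^2\le3M$. This measure is supported on the unit ball. By Chernoff's bound, the excluded event has probability at most $(3e^{-2})^{M/2}\le e^{-M/4}$. In the coordinates $(b,z)$, define
\[
f_1=\frac1M\sum_j\sin(tz_j+\pi j\cdot b),\qquad f_2=\frac1M\sum_j\cos(tz_j).
\]
The frequency bounds are immediate. Truncating $u$ to $[-1,1]$ does not increase either error. After this truncation, conditioning lowers each squared error by at most $4e^{-M/4}$. So it suffices to bound the errors under the unconditioned law.

The value of $u$ is determined by $b$ and $W'z$ for some $W'\in\R^{n\times M}$. Let $Q$ be an orthogonal projection of rank $M/2$ with $W'Q=0$. Then $Qz$ is independent of $(b,W'z)$. Hence $u$ is orthogonal to both
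\[
\psi_1=\sum_j(-1)^{j\cdot b}(Qz)_j\qquad\text{and}\qquad\psi_2=|Qz|^2-M/2 .
\]
Orthonormality of the signs $(-1)^{j\cdot b}$ gives $\E\psi_1^2=\tr Q=M/2$, and $\E\psi_2^2=M$ is the variance of a chi-square variable. Using $\E[z_j\sin(tz_j)]=te^{-t^2/2}$ and $\E[(z_j^2-1)\cos(tz_j)]=-t^2e^{-t^2/2}$, we obtain
\[
\E[f_1\psi_1]=te^{-t^2/2}\,\frac{\tr Q}M=\tfrac12te^{-t^2/2},\qquad \E[f_2\psi_2]=-\tfrac12t^2e^{-t^2/2}.
\]
Both bounds follow from $\E|f_a-u|^2\ge(\E[f_a\psi_a])^2/\E\psi_a^2$.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $s\ge0$ and $\beta>1$. For all $n\ge1$ and $d\ge6n$,
\[
\cE_s(n,d)\asymp
\begin{cases}
n^{-(1+s)/2},&0\le s\le1,\\[2pt]
n^{-1}(\log 2n)^{1-s},&s\ge1,
\end{cases}
\qquad\qquad \cE^{\exp}_\beta(n,d)\asymp n^{-3/2}.
\]
The upper bounds hold for every $d\ge1$ and are attained by efficient networks.
\end{theorem}
\begin{proof}
We have $0<\cE_w(n,1)\le\cE_w(n,d)\le1$, where positivity comes from Proposition~\ref{prop:count} and the last bound from $u=0$. So it suffices to consider large $n$.

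For $s\le1$, the upper bound is Corollary~\ref{cor:barron}. For $s>1$, split $\nu$ at $R=\frac14\log n$ and give each part $\lfloor n/2\rfloor$ qubits. Theorem~\ref{thm:band} approximates the low-frequency part within $C\Lambda n^{-5/4}\log n$. Theorem~\ref{thm:main} approximates the other part within
\[
\frac Cn\int_{|\xi|>R}(1+|\xi|)\,d\nu\le\frac{CR^{1-s}}n\|f\|_s .
\]

For the exponential weight, let $\Lambda_j$ be the mass of the shell $j-1\le|\xi|<j$. Give this shell $n_j=\lfloor n/(2j^2)\rfloor$ qubits, so that $\sum_jn_j\le n$. Apply Theorem~\ref{thm:band} if $n_j\ge1$, and use the zero function otherwise. In both cases the error is at most $C\Lambda_jj^4e^jn^{-3/2}$. Since $\beta>1$, we have $\sum_j\Lambda_jj^4e^j\le C_\beta\int e^{\beta|\xi|}\,d\nu$. All these approximants are efficient because costs add.

For the lower bounds, choose $M=2^q$ with $2n\le M<4n$, so that $q+M\le6n$. We apply Proposition~\ref{prop:gauss} three times. For large $n$ the term $4e^{-M/4}$ is negligible in each case.
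\begin{itemize}
\item With $t=1$, the function $f_1$ has error at least $cM^{-1/2}$ and norm $\|f_1\|_s\le C_sM^{s/2}$.
\item With $t=q/\sqrt M\le1$, the function $f_1$ has error at least $cq/M$ and norm $\|f_1\|_s\le C_sq^s$.
\item With $t=M^{-1/2}$, the function $f_2$ has error at least $cM^{-3/2}$, and its frequencies have norm at most $2$.
\end{itemize}
Dividing each function by its norm gives the three lower bounds.
\end{proof}

The last example shows that no faster decay of the Fourier transform can improve the dimension-free rate $n^{-3/2}$.

\begin{theorem}\label{thm:low}
Let $s>0$ and $\gamma=n/d\ge4$. Then
\[
c_s\,\gamma^{-1-2s}\,d^{-1-s}\,3^{-s\gamma}\ \le\ \cE_s(n,d)\ \le\ C_s\,\gamma^s\,d^{-1/2-s}\,3^{-s\gamma}.
\]
The lower bound holds for all $\gamma\ge1$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:ternary}. Since $n^{2/d}\le3\gamma^2$, the function in Proposition~\ref{prop:count} has $\|f\|_s\le C_s(d\gamma^23^\gamma)^s$. Its error is at least $c/(\gamma d)$.
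\end{proof}

\begin{corollary}\label{cor:count}
Let $s>0$ and $0<\varepsilon\le1/2$. Put $N_s^*(\varepsilon)=\varepsilon^{-2/(1+s)}$ for $s\le1$, and $N_s^*(\varepsilon)=\varepsilon^{-1}(\log(1/\varepsilon))^{1-s}$ for $s\ge1$. Uniformly in $d$,
\[
N_s(\varepsilon,d)\asymp
\begin{cases}
\min\{N_s^*(\varepsilon),\,d\},&\varepsilon\ge d^{-1/2-s},\\[2pt]
d\log(1/\varepsilon),&\varepsilon\le d^{-2-s}.
\end{cases}
\]
Between these ranges, $c_sd\le N_s(\varepsilon,d)\le C_sd\log(2d)$. For fixed $d$ and $s$, as $\varepsilon\to0$,
\[
N_s(\varepsilon,d)=\frac ds\log_3\frac1\varepsilon+O\Bigl(\log\log\frac1\varepsilon\Bigr).
\]
\end{corollary}
\begin{proof}
Write $N=N_s(\varepsilon,d)$. Theorem~\ref{thm:exact} gives $N\le C_sN_s^*(\varepsilon)$. Theorem~\ref{thm:ternary} gives $N\le C_sd\log(1/\varepsilon)$, and it gives $N\le C_sd$ when $\varepsilon\ge d^{-1/2-s}$.

Either $N>d/6$, or the lower bound of Theorem~\ref{thm:exact} applies with $n=N$. Hence $N\ge c_s\min\{N_s^*(\varepsilon),d\}$ for every $\varepsilon$. In particular, $N\ge c_sd$ when $\varepsilon\le d^{-1/2-s}$.

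If $\varepsilon\le d^{-2-s}$, apply Theorem~\ref{thm:low} with $n=\max\{N,d\}\le C_sN$. It gives $e^{-C_sn/d}\le\varepsilon d^{1+s}\le\varepsilon^{1/(2+s)}$, so $N\ge c_sd\log(1/\varepsilon)$. Finally, for fixed $d$, Theorem~\ref{thm:low} reads $\log_3\cE_s(n,d)=-sn/d+O(\log n)$. Inverting this relation proves the last claim.
\end{proof}

The logarithmic regime requires $s>0$, as the next result shows.

\begin{proposition}\label{prop:slow}
Let $\mu$ be uniform on $[0,1]$, and let $b_1\ge b_2\ge\dots>0$ satisfy $\sum_jb_j\le1$. There is a function $f(x)=\sum_jb_j\cos(\lambda_jx)$ such that
\[
\inf_{u\in\cQ_n}\|f-u\|_\mu\ge\tfrac14\sqrt n\,b_{3n}\qquad\text{for all }n\ge1 .
\]
\end{proposition}
\begin{proof}
Choose $H_n$ such that any $n+1$ vectors in $\{-1,0,1\}^n$ satisfy a nontrivial integer relation whose coefficients have absolute sum at most $H_n$. Put $D_n=128\pi3^n/b_{3n}^2$. Choose positive integer multiples $\lambda_j$ of $2\pi$ such that $\lambda_j>H_n(\lambda_{j-1}+D_n)$ whenever $1\le n<j$.

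Let $u\in\cQ_n$. We may assume $\|u\|_\mu\le2$, since otherwise the error exceeds $1$. The frequencies of $u$ lie in $\Omega=\{\kappa^TW:\kappa\in\{-1,0,1\}^n\}$. Suppose that $n+1$ of the numbers $\lambda_j$ with $n<j\le3n$ were within $D_n$ of $\Omega$. A relation with coefficients $m_j$ among the corresponding vectors $\kappa$ would give $|\sum_jm_j\lambda_j|\le H_nD_n$. But if $l$ is the largest index with $m_l\ne0$, this sum has modulus at least $\lambda_l-H_n\lambda_{l-1}>H_nD_n$. So at least $n$ of these $\lambda_j$ are at distance more than $D_n$ from $\Omega$.

Fix such a $j$. For $\omega\in\Omega$ put $\ell_\omega=2\pi/|\omega-\lambda_j|$, and let $\ell=\sum_\omega\ell_\omega\le b_{3n}^2/64$. We use a standard test function from nonharmonic Fourier analysis. Let $\psi$ be the convolution of $1_{[0,1-\ell]}$ with the uniform probability densities on all the intervals $[0,\ell_\omega]$. Then $\psi$ is supported on $[0,1]$, $0\le\psi\le1$ and $\int\psi=1-\ell$. Moreover $\int\psi(x)e^{\ii(\omega-\lambda_j)x}\,dx=0$ for every $\omega\in\Omega$. Therefore
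\[
\Bigl|\int_0^1u(x)e^{-\ii\lambda_jx}\,dx\Bigr|\le\|u\|_\mu\|1-\psi\|_\mu\le2\sqrt\ell\le b_{3n}/4 .
\]
The corresponding Fourier coefficient of $f$ is $b_j/2\ge b_{3n}/2$. Bessel's inequality over the $n$ indices completes the proof.
\end{proof}

\begin{remark}
Take $b_j=c/(j\log^2(j+1))$, and multiply $f$ by a smooth compactly supported function equal to $1$ on $[0,1]$. This gives a single function in $\mathcal S$ whose error is at least $cn^{-1/2}\log^{-2}(n+1)$ for every $n$. Thus the $O(\log(1/\varepsilon))$ qubit count stated after Theorem 1 of \cite{GB} does not hold for that architecture on $\mathcal S$. The theorem of \cite{GJ} is unaffected, since it uses a different encoding. Taking instead $b_j=1/(6n)$ for $j\le3n$, with a small tail, shows that $\cE_0(n,d)\asymp n^{-1/2}$ in every dimension.
\end{remark}

Finally, a standard rank argument shows that the approximants used in \cite{GB,GJ}, which are sums of $n$ cosines, cannot attain the rates of Theorem~\ref{thm:exact} for any $s>0$.

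\begin{proposition}\label{prop:cos}
For all $n\ge1$ and $s\ge0$ there are $d\le C\log(2n)$, a probability measure $\mu$ on $B^d$, and $f$ with $\|f\|_s\le1$, such that every $v(x)=c_0+\sum_{j=1}^nc_j\cos(a_j\cdot x+b_j)$ satisfies
\[
\|f-v\|_\mu\ge c_s\,n^{-1/2}(\log2n)^{-s}.
\]
\end{proposition}
\begin{proof}
Choose $M=2^q$ with $4n+2\le M<8n+4$. Let $\mu$ be uniform on the points $(y,y')/\sqrt{2q}$ with $y,y'\in\{0,1\}^q$. The function
\[
f_0=\frac1M\sum_{j\in\{0,1\}^q}\cos\bigl(\pi j\cdot(y+y')\bigr)
\]
has $\|f_0\|_s\le(1+2\pi q)^s$. As a matrix indexed by $(y,y')$, it is the identity. By the addition formula, $v$ has rank at most $2n+1\le M/2$. The Eckart--Young theorem gives $\|f_0-v\|_\mu^2\ge(M/2)/M^2$. Take $f=f_0/\|f_0\|_s$.
\end{proof}

\section{Conclusion}\label{sec:concl}
The entangling layers of the QNN of Gupta and Behera improve its approximation order. Uniformly in the dimension, the optimal error moves from $n^{-1/2}$ to $n^{-1}$ as the Barron order rises from $0$ to $1$. Higher finite orders gain exactly a power of $\log n$, and an exponential moment gives $n^{-3/2}$. For $s>0$, once the register is a few times larger than the dimension, the error decays at the sharp exponential rate $3^{-sn/d}$.

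Three questions remain open. The bounds in Theorem~\ref{thm:low} differ by a factor $\sqrt d$ and a power of $n/d$, which leaves a factor of at most $\log(2d)$ in the qubit count for $d^{-2-s}<\varepsilon<d^{-1/2-s}$. We have not determined the best exponential rate under a bound on the readout weights. Finally, our results concern the existence of parameters, and they do not show that minimizing a physics-informed loss finds them.

\end{document}
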